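# SCC-recursiveness reaches the second analytical level in finitary argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews and San Mauro extended the SCC-recursive semantics *stg2* to infinite argumentation frameworks (AFs) by transfinite recursion, and found a finitary AF with no extension under the resulting semantics *tfstg2*. We determine how far this failure goes. Up to computable embedding, the sets of *tfstg2* extensions of computably finitary AFs are exactly the classes that are $\Pi^0_2$ in the hyperjump. All of them occur for AFs without self-attacks in which each argument takes part in at most three attacks, and three is optimal. On these AFs, existence and credulous acceptance are $\Sigma^1_2$-complete, just as on arbitrary computable AFs. The recursion depths needed to verify a unique extension are cofinal in $\delta^1_2$, and the number of extensions can be independent of ZFC. By contrast, credulous acceptance for *tfcf2*, *cf1.5* and *stg1.5* on computably finitary AFs is $\Sigma^1_1$-complete.

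## 1 Introduction

In Dung's theory of argumentation [7], a debate is a directed graph of arguments and attacks, called an *argumentation framework* (AF). A *semantics* selects the sets of arguments, or *extensions*, that can be accepted together. The SCC-recursive schema of Baroni, Giacomin and Guida [5] evaluates an AF one strongly connected component at a time: it discards the arguments defeated from outside their component and decomposes what remains. With naive extensions at the base this gives *cf2*. With stage extensions it gives the semantics *stg2* of Dvořák and Gaggl [8].

On infinite AFs the recursion need not terminate, as Baumann and Spanring observed [6]. Andrews and San Mauro [1] offered two repairs. Their semantics *tfcf2* and *tfstg2* continue the recursion through the ordinals, while *cf1.5* and *stg1.5* stop after one round. They constructed a *finitary* AF, one in which each argument has finitely many attackers, with no *tfstg2* extension. They also showed that the recursion can run for arbitrarily long countable ordinals, and proposed studying the complexity of the four semantics.

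One might hope to improve these results by describing the finitary AFs that do have a *tfstg2* extension, by restoring existence under a degree bound, or by bounding the recursion on computable AFs. Earlier work is encouraging. Acceptance under the admissible, complete and stable semantics lies within the first level of the analytical hierarchy on computable AFs [4], and is arithmetical on computably finitary ones [2]. The grounded extension of a computable AF is reached within $\omega_1^{CK}$ steps [3]. Second-level problems do occur in nonmonotonic reasoning, for example in circumscription [14], where minimality supplies a universal set quantifier. In a finitary AF, however, compactness eliminates that quantifier from the definition of a stage extension.

In this paper, we show that the SCC recursion brings the quantifier back. Our main result (Theorem 14) characterizes the sets of *tfstg2* extensions of computably finitary AFs and realizes all of them in degree three. It limits each of the three improvements:

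- Existence is $\Sigma^1_2$-complete (Theorem 15), so no $\Pi^1_2$ condition characterizes it.
- Every degree bound above two leaves the full complexity in place, while degree two guarantees existence (Remark 16).
- The least strict bound on the depth needed to verify some extension of a computable AF is $\delta^1_2$. For *tfcf2*, depth $\omega_1^{CK}$ suffices whenever an extension exists (Theorem 18).

Table 1 collects the complexity results. To our knowledge, they are the first second-level completeness results for finitary AFs.[^1]

[^1]: Xu and Luo [16] state that uniqueness of the preferred extension is $\Sigma^1_2$-complete on computably finitary AFs. That problem is in fact $\Pi^0_2$. The preferred extension is unique iff the union of all admissible sets is conflict-free, and membership in this union is $\Pi^0_1$ by [2, Theorem 11].

## 2 Background

### 2.1 Logic background

We use the lightface arithmetical and analytical hierarchies [12, 13]. A set is $d\text{-}\Sigma^1_2$ if it is a difference of two $\Sigma^1_2$ sets. A *computable map* on $2^{\mathbb N}$ is a total Turing functional, and a *computable embedding* is an injective one. The range of a computable map is a $\Pi^0_1$ class, uniformly in the map.

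A *tree* is a prefix-closed subset of $\mathbb N^{<\mathbb N}$ containing the empty string $\varepsilon$. It is *well-founded* if it has no infinite path. For $\sigma$ in a tree $W$, put $\rho(\sigma)=\infty$ if $\sigma$ lies on an infinite path, and $\rho(\sigma)=\sup\{\rho(\sigma i)+1:\sigma i\in W\}$ otherwise. The *rank* of $W$ is $\rho(\varepsilon)$.

We write $\omega_1^S$ for the least ordinal with no $S$-computable presentation, and $\omega_1^{CK}=\omega_1^\emptyset$. The least ordinal with no $\Delta^1_2$ presentation is $\delta^1_2$. If $S$ is $\Delta^1_2$, then so is its hyperjump, and hence $\omega_1^S<\delta^1_2$. We use the following classical results.

- **(L1) Normal form** [12, 13]. For each $\Pi^1_1$ class $P$ there is, uniformly, a computable map $X\mapsto W^X$ into trees such that $X\in P$ iff $W^X$ is well-founded.
- **(L2) Uniformization** [12]. Every $\Pi^1_1$ relation $R(x,Y)$, with $x$ a number or a set, contains the $\Pi^1_1$ graph of a function with the same domain. Every nonempty $\Sigma^1_2$ class has a $\Delta^1_2$ member.
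- **(L3) Spector's theorem** [15]. A monotone operator on subsets of $\mathbb N$ that is arithmetical in $S$ reaches its least fixed point within $\omega_1^S$ steps.
- **(L4) Gandy's basis theorem** [13]. Every nonempty $\Sigma^1_1$ class has a member $S$ with $\omega_1^S=\omega_1^{CK}$.
- **(L5) The largest thin class** [11]. Provably in ZFC, the class $\{X:X\in L_{\omega_1^X}\}$ is $\Pi^1_1$ and has cardinality $|\omega_1^L|$.

**Definition 1.** Let $\mathbf H$ consist of the classes $\bigcap_k\bigcup_n(A_{k,n}\cap B_{k,n})\subseteq 2^{\mathbb N}$, where the $A_{k,n}$ are uniformly $\Sigma^1_1$ and the $B_{k,n}$ are uniformly $\Pi^1_1$.

Thus $P\in\mathbf H$ iff "$X\in P$" is a $\Pi^0_2$ property of the hyperjump of $X$. The collection $\mathbf H$ contains all $\Sigma^1_1$ and all $\Pi^1_1$ classes, and is closed under preimages by computable maps. By (L1), each $P\in\mathbf H$ has a presentation

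$$X\in P\iff \forall k\,\exists n\;\big(U^X_{k,n}\text{ has an infinite path and }V^X_{k,n}\text{ is well-founded}\big),\tag{$*$}$$

in which the trees are given by a computable map.

### 2.2 Argumentation theoretic background

An AF $\mathcal F$ consists of a set $A_{\mathcal F}$ and an attack relation $\rightarrowtail$ on it. We write $\mathcal F{\restriction}_B$ for the subframework induced by $B$, and $\mathcal F-B$ for the one induced by its complement. For $S\subseteq A_{\mathcal F}$, let $S^+$ be the set of arguments attacked by $S$ and $S^-$ the set of attackers of $S$. The *range* of $S$ is $S^\oplus=S\cup S^+$.

The set $S$ is *conflict-free*, written $S\in\mathit{cf}(\mathcal F)$, if $S\cap S^+=\emptyset$. A conflict-free set is *naive* if it is maximal, *stage* if its range is maximal among ranges of conflict-free sets, and *stable* if its range is $A_{\mathcal F}$. Stage extensions are naive. If a stable extension exists, then the stage and stable extensions coincide.

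An AF on a computable set of arguments is *computable* if its attack relation is decidable. It is *computably finitary* if one can compute from each argument the finite list of its attackers [2]. We call an AF *subcubic* if it has no self-attacks and each argument takes part in at most three attacks, counting both directions.

A nonempty set is *strongly connected* if each member reaches each other member by a directed path inside the set. The SCCs are the maximal such sets. Self-attacks count as cycles. Put

$$D_S(C)=\{a\in C: a\text{ is attacked by some element of }S\smallsetminus C\}.$$

For conflict-free $S$, define $\Delta^0_S=\emptyset$, take unions at limit ordinals, and let

$$\Delta_S^{\alpha+1}=\Delta_S^\alpha\cup\bigcup\{D_S(C):C\text{ is an SCC of }\mathcal F-\Delta^\alpha_S\}.$$

These sets are contained in $S^+$. They are the iterates of the monotone operator of Gaggl and Woltran [10],

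$$D\mapsto\{a:\text{some }b\in S\text{ attacks }a\text{, and }\mathcal F-D\text{ has no path from }a\text{ to }b\}.$$

The *depth* $\operatorname{dp}(\mathcal F,S)$ is the least $\alpha$ with $\Delta_S^{\alpha+1}=\Delta_S^\alpha$, and $\Delta_S$ denotes this last set. The SCCs of $\mathcal F-\Delta_S$ are the *final components*. The depth is the supremum of the component ordinals $\alpha_S(a)$ of [1].

**Definition 2 ([1]).** Let $S\in\mathit{cf}(\mathcal F)$.

- $S\in\mathit{tfstg2}(\mathcal F)$ iff $S\cap C$ is a stage extension of $\mathcal F{\restriction}_C$ for every final component $C$.
- $S\in\mathit{stg1.5}(\mathcal F)$ iff $S\cap C$ is a stage extension of $\mathcal F{\restriction}_{C\smallsetminus D_S(C)}$ for every SCC $C$ of $\mathcal F$.

Replacing "stage" by "naive" gives *tfcf2* and *cf1.5*.

For the transfinite semantics, this is the equivalent form established in [1, Appendix A].

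## 3 Final components and upper bounds

We first describe the final components without ordinals. Given a conflict-free $S$, call a set $K$ *sealed* if it is strongly connected and $D_S(K)=\emptyset$.

**Lemma 3.** The final components are sealed, and every sealed set lies in a final component. If $C$ is a final component, then the range of $S\cap C$ in $\mathcal F{\restriction}_C$ is $S^\oplus\cap C$.

*Proof.* Final components are sealed because the recursion has stopped, and the statement on ranges follows. If a sealed set $K$ avoids $\Delta^\alpha_S$, it lies in an SCC $C$ of $\mathcal F-\Delta_S^\alpha$. Its attackers in $S$ belong to $K\subseteq C$, so it avoids $\Delta_S^{\alpha+1}$. By induction, $K$ avoids $\Delta_S$. ∎

**Lemma 4.** Let $\mathsf s$ be *tfstg2* or *tfcf2*.

1. Partition $A_{\mathcal F}$ into blocks that are unions of SCCs. Then $S\in\mathsf s(\mathcal F)$ iff $S\cap B\in\mathsf s(\mathcal F{\restriction}_{B\smallsetminus D_S(B)})$ for every block $B$.
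2. Every $S\in\mathsf s(\mathcal F)$ is naive and obeys the *local rule*: an argument on no cycle is in $S$ iff none of its attackers is.
3. If $S\in\mathsf s(\mathcal F)$ and all attackers of $y$ lie in $\Delta_S$, then $y\in S$ and $\{y\}^+\subseteq\Delta_S$.

*Proof.* (1) Either side implies that $S$ is conflict-free. A strongly connected set lies in one block $B$. It is sealed for $S$ iff it avoids $D_S(B)$ and is sealed for $S\cap B$ in the restriction. So both sides impose the same conditions on the same final components.

(2) Each argument lies in $\Delta_S\subseteq S^+$ or in a final component, on which $S$ is naive. The local rule is (1) for a singleton block.

(3) Since $S\cap\Delta_S=\emptyset$, we have $y\notin S^+$, so $y\notin\Delta_S$. Hence $y$ does not attack itself and $\{y\}$ is a final component, which gives $y\in S$. A final component containing a target of $y$ would have to contain $y$, so there is none. ∎

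**Proposition 5.** The following hold uniformly in $\mathcal F$.

1. If $\mathcal F$ is computable, then $\mathit{tfstg2}(\mathcal F)$ is $\Sigma^1_2$, $\mathit{tfcf2}(\mathcal F)$ is $\Sigma^1_1$, and $\mathit{cf1.5}(\mathcal F)$ is arithmetical.
2. If $\mathcal F$ is computably finitary, then $\mathit{tfstg2}(\mathcal F)\in\mathbf H$ and $\mathit{stg1.5}(\mathcal F)$ is arithmetical.

*Proof.* Let $S$ be conflict-free, and write $a\sim b$ if $a$ and $b$ lie in a common final component. This holds iff some sealed set contains both, so it is $\Sigma^1_1$ in $(S,a,b)$.

(1) The set $S$ is a *tfstg2* extension iff there is a relation that equals $\sim$ and on each of whose classes $S$ is stage. This is $\Sigma^1_2$. It is a *tfcf2* extension iff each non-self-attacking $a\notin S^\oplus$ attacks some $b\in S$ with $a\sim b$. This is $\Sigma^1_1$. The claim for *cf1.5* is immediate.

(2) For finite sets $Z$ and $N$, say that $N$ *blocks* $Z$ if no conflict-free $T\subseteq(Z\cup Z^-)\smallsetminus N$ has $Z\subseteq T^\oplus$. This is decidable. As $\mathcal F$ is finitary, each condition $z\in T^\oplus$ is clopen in $T$. By compactness, the following are therefore equivalent for $R\subseteq C$:

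- no conflict-free $T\subseteq C$ has $R\subseteq T^\oplus$;
- some finite $Z\subseteq R$ is blocked by a finite $N$ disjoint from $C$.

Apply this with $C$ the final component of an argument $a\notin S^\oplus$ and $R=(S^\oplus\cap C)\cup\{a\}$. We find that $S\in\mathit{tfstg2}(\mathcal F)$ iff for each $a\notin S^\oplus$ there are a finite $Z\subseteq S^\oplus\cup\{a\}$ and a finite $N$ blocking $Z$ such that

$$(\forall b\in Z)\ a\sim b\qquad\text{and}\qquad(\forall b\in N)\ a\not\sim b.$$

This has the form required by Definition 1. For *stg1.5*, apply the same equivalence to the sets $C\smallsetminus D_S(C)$, which are uniformly arithmetical in $S$. ∎

## 4 Testing well-foundedness by SCC recursion

In this section we build one AF and a family of conflict-free sets $S_X$ such that $S_X$ is an extension exactly when $X\in P$. The AF will have other extensions too, which we remove in Section 5.

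### 4.1 The switch

The *switch* $\mathcal E$ has the arguments and attacks listed below, where $\sigma$ ranges over all strings, $\tau$ over nonempty strings, and $i,j$ over $\mathbb N$:

- $w_\varepsilon\rightarrowtail h\rightarrowtail y_\tau\rightarrowtail z_\tau\rightarrowtail w_\tau$;
- $c_{\sigma,j+1}\rightarrowtail c_{\sigma,j}$, $\quad c_{\sigma,0}\rightarrowtail w_\sigma$, $\quad w_{\sigma i}\rightarrowtail c_{\sigma,2i}$;
- $t_\tau\rightarrowtail\bar t_\tau\rightarrowtail t_\tau\rightarrowtail y_\tau$.

We call $w_\varepsilon$ the *root* and the $t_\tau,\bar t_\tau$ the *inputs*. The remaining arguments form the *body*, which is bipartite with sides

$$I=\{h,\ z_\tau,\ c_{\sigma,2j}\},\qquad O=\{w_\sigma,\ y_\tau,\ c_{\sigma,2j+1}\}.$$

The root has one attacker, and every other argument has at most two. Each tree $W$ gives a stable extension

$$I_W=I\cup\{t_\tau:\tau\notin W\}\cup\{\bar t_\tau:\tau\in W\}.$$

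The idea is that $w_\sigma$ survives the recursion only while it can reach its attacker $c_{\sigma,0}$, and it can do so only through a surviving child $w_{\sigma i}$. Trees are also coded into AFs in [3], using arguments with infinitely many attackers. Here reachability does that work.

**Lemma 6.** Suppose that $\mathcal E$ is an induced subframework of $\mathcal G$, and that every attack between $\mathcal E$ and the rest of $\mathcal G$ involves the root. Let $S\in\mathit{cf}(\mathcal G)$ agree with $I_W$ on $\mathcal E$, and suppose that no member of $S$ outside $\mathcal E$ attacks the root. Then $w_\varepsilon\in\Delta_S$ iff $W$ is well-founded. In that case $\operatorname{dp}(\mathcal G,S)$ is at least the rank of $W$.

*Proof.* Suppose that $w_\sigma$ lies in a sealed set $K$. Then $c_{\sigma,0}\in K$. A path in $K$ from $w_\sigma$ to $c_{\sigma,0}$ must enter $\{c_{\sigma,j}:j\in\mathbb N\}$, so some $w_{\sigma i}$ lies in $K$. If $\sigma\neq\varepsilon$, then $K$ also contains $z_\sigma$, and hence its only attacker $y_\sigma$. As $y_\sigma$ does not reach $t_\sigma$, we get $t_\sigma\notin S$, that is, $\sigma\in W$. Iterating from the root, we see that $w_\varepsilon\notin\Delta_S$ yields an infinite path through $W$.

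For the other direction, given $\sigma\ne\varepsilon$, let $\Lambda_\sigma$ be the cycle that starts with $w_\varepsilon\rightarrowtail h\rightarrowtail y_\sigma\rightarrowtail z_\sigma\rightarrowtail w_\sigma$ and returns to the root along the paths

$$w_{\nu i}\rightarrowtail c_{\nu,2i}\rightarrowtail\cdots\rightarrowtail c_{\nu,0}\rightarrowtail w_\nu\qquad(\nu i\preceq\sigma).$$

We claim that if $\sigma\in W$ and $\rho(\sigma)\geq\alpha$, then $\Lambda_\sigma$ avoids $\Delta^\alpha_S$. We use induction on $\alpha$, the zero and limit cases being immediate.

Let $\rho(\sigma)\geq\alpha+1$, and choose a child $\tau\in W$ of $\sigma$ with $\rho(\tau)\geq\alpha$. The union $K$ of the cycles $\Lambda_\nu$, for $\varepsilon\neq\nu\preceq\tau$, is strongly connected. It avoids $\Delta^\alpha_S$ by induction. Moreover, it contains every member of $S$ that attacks $\Lambda_\sigma$:

- The only such attacker of $y_\sigma$ is $h$, because $\sigma\in W$.
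- The only attacker of an argument $c_{\nu,2j+1}$ on $\Lambda_\sigma$ is its predecessor on that cycle.
- For $\nu\preceq\sigma$, the attackers of $w_\nu$ in $S$ are $c_{\nu,0}\in\Lambda_\tau$ and, if $\nu\ne\varepsilon$, $z_\nu\in\Lambda_\nu$.

The other arguments of $\Lambda_\sigma$ belong to $S$. Thus $\Lambda_\sigma$ avoids $\Delta_S^{\alpha+1}$, which proves the claim.

It follows that $w_\varepsilon\notin\Delta^\alpha_S$ for every ordinal $\alpha<\rho(\varepsilon)$. This gives both remaining assertions. ∎

### 4.2 Combining switches

The AF $\mathcal M$ contains, for each $n$, two switches with roots $u_n$ and $v_n$. It has further arguments $p,q,d,e_n,f_n,g_n,m_j$ and further attacks:

- $p\rightarrowtail q\rightarrowtail p$, $\quad q\rightarrowtail d\rightarrowtail q$, $\quad d\rightarrowtail d$;
- $p\rightarrowtail e_n\rightarrowtail f_n\rightarrowtail g_n\rightarrowtail u_n\rightarrowtail m_{2n+1}$, $\quad g_n\rightarrowtail g_n$;
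- $m_{j+1}\rightarrowtail m_j$, $\quad m_0\rightarrowtail p$;
- $d\rightarrowtail v_n\rightarrowtail e_n$.

Every argument has at most two attackers. Given trees $U_n$ and $V_n$, let $S$ consist of $p$, all $f_n$, all $m_{2j+1}$, the copy of $I_{U_n}$ in the switch of $u_n$, and the copy of $I_{V_n}$ in the switch of $v_n$. Then $S$ is conflict-free and its range omits only $d$. Lemma 6 applies to every switch.

**Lemma 7.** $S\in\mathit{tfstg2}(\mathcal M)$ iff, for some $n$, $U_n$ has an infinite path and $V_n$ is well-founded.

*Proof.* The set $\{p,q,d\}$ is sealed. Let $C$ be its final component. By Lemma 3, $S$ is stable on every other final component, and its range on $C$ omits only $d$. So $S$ is an extension iff $\mathcal M{\restriction}_C$ has no stable extension.

Call $n$ *active* if $U_n$ has an infinite path. If $n$ is inactive, then $u_n\in\Delta_S$. Every path to $p$ from $e_n$, $f_n$, $g_n$ or the two $n$-th switches passes through $u_n$, so none of these arguments is in $C$.

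If $n$ is active, the union of the final component of $u_n$ with the cycle

$$p\rightarrowtail e_n\rightarrowtail f_n\rightarrowtail g_n\rightarrowtail u_n\rightarrowtail m_{2n+1}\rightarrowtail\cdots\rightarrowtail m_0\rightarrowtail p$$

is sealed, so this cycle lies in $C$. Since $d\rightarrowtail v_n\rightarrowtail e_n$, we then have $v_n\in C$ iff $v_n\notin\Delta_S$, that is, iff $V_n$ has an infinite path. No input lies in $C$.

Suppose that some active $n$ has $V_n$ well-founded, and let $T$ be stable in $\mathcal M{\restriction}_C$. To attack $d$ and $g_n$, the set $T$ must contain $q$ and $f_n$. It therefore omits $p$ and $e_n$. As $v_n\notin C$, the argument $e_n$ is outside the range of $T$, a contradiction.

Suppose instead that $v_n\in C$ for all active $n$. For such $n$, let $I_n$ and $O_n$ be the intersections of $C$ with the two sides of the switch of $v_n$. Put

$$T=\Big((S\cap C)\smallsetminus\big(\{p\}\cup\textstyle\bigcup_n I_n\big)\Big)\cup\{q\}\cup\bigcup_nO_n .$$

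The neighbours of $q$ are $p$ and $d$. The neighbours in $C$ of members of $O_n$ lie in $I_n\cup\{d,e_n\}$. Hence $T$ is conflict-free.

Now $q$ attacks $p$ and $d$, and $v_n\in O_n$ attacks $e_n$. Each member of $I_n$ has an attacker in the strongly connected set $C$, and that attacker lies in $O_n$. Every other argument of $C\smallsetminus T$ has an attacker in $S\cap C$. This attacker remains in $T$, since within $C$ the removed arguments attack only $q$, the $e_n$, and members of the $O_n$. So $T$ is stable. ∎

**Corollary 8.** Let $P$ have the presentation $(*)$. There are a computably finitary AF $\mathcal G$, with at most two attackers per argument, and a computable embedding $X\mapsto S_X$ into $\mathit{cf}(\mathcal G)$, such that $S_X\in\mathit{tfstg2}(\mathcal G)$ iff $X\in P$. Moreover, $\operatorname{dp}(\mathcal G,S_X)$ is at least the rank of each well-founded $V^X_{k,n}$.

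*Proof.* Let $\mathcal G$ be the disjoint union of copies $\mathcal M_k$ of $\mathcal M$ and of pairs $x_n\rightarrowtail\bar x_n\rightarrowtail x_n$. On $\mathcal M_k$, let $S_X$ be the set defined from the trees $U^X_{k,n}$ and $V^X_{k,n}$. Add $x_n$ if $n\in X$, and $\bar x_n$ otherwise. Apply Lemmas 4(1), 6 and 7. ∎

## 5 The subcubic case

### 5.1 Lowering the degree

Replacing attacks by paths of odd length is a familiar device for stable extensions, or digraph kernels, whose finite existence problem is already NP-complete in degree three [9]. Here we must also follow the recursion through the replacement.

Let $\mathcal G$ be computably finitary with at most two attackers per argument, and identify its arguments with natural numbers. The AF $\mathcal G^\circ$ has arguments $(a,i)$, for $a\in A_{\mathcal G}$ and $i\in\mathbb N$, and attacks

$$(a,i)\rightarrowtail(a,i+1),\qquad (a,2b+2)\rightarrowtail(b,0)\quad\text{whenever }a\rightarrowtail b.$$

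It is computably finitary and subcubic. Call $(a,i)$ *odd* if $i$ is odd. Odd arguments take part in only two attacks.

For $a\rightarrowtail b$, let $\pi_{ab}$ be the path $(a,0)\rightarrowtail\cdots\rightarrowtail(a,2b+2)\rightarrowtail(b,0)$, which has odd length. For a strongly connected $C\subseteq A_{\mathcal G}$, let $\widehat C$ consist of $C\times\{0\}$ and the arguments on the paths $\pi_{ab}$ with $a,b\in C$. Finally, put

$$S^\circ=\{(a,i):a\in S,\ i\text{ even}\}\cup\{(a,i):a\notin S,\ i\text{ odd}\}.$$

**Lemma 9.** Let $C$ be strongly connected. The conflict-free subsets of $\widehat C$ whose range contains every $(a,i)\in\widehat C$ with $i>0$ are exactly the sets $T^\circ\cap\widehat C$ with $T\in\mathit{cf}(\mathcal G{\restriction}_C)$. Such a set is stage, or stable, in $\widehat C$ iff $T$ is so in $C$.

*Proof.* If $(a,i)\in\widehat C$ and $i>0$, its only attacker is $(a,i-1)\in\widehat C$. A set of the stated kind contains exactly one of the two, so it equals $T^\circ\cap\widehat C$ for some $T\subseteq C$. For $a\rightarrowtail b$ in $C$, the attacker $(a,2b+2)$ of $(b,0)$ is in $T^\circ$ iff $a\in T$. Hence $T^\circ\cap\widehat C$ is conflict-free iff $T$ is, and for $b\in C$ its range contains $(b,0)$ iff $b\in T^\oplus$. Any conflict-free set with a larger range is again of the stated kind, which gives the last assertion. ∎

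**Lemma 10.** Let $S\in\mathit{cf}(\mathcal G)$. Then $S^\circ$ is conflict-free, $\operatorname{dp}(\mathcal G^\circ,S^\circ)\geq\operatorname{dp}(\mathcal G,S)$, and $S^\circ\in\mathit{tfstg2}(\mathcal G^\circ)$ iff $S\in\mathit{tfstg2}(\mathcal G)$.

*Proof.* Conflict-freeness is clear. Write $\Theta^\alpha=\Delta^\alpha_{S^\circ}$. We prove by induction that

1. $(a,0)\in\Theta^\alpha$ iff $a\in\Delta_S^\alpha$;
2. $\widehat C$ avoids $\Theta^\alpha$ for each SCC $C$ of $\mathcal G-\Delta^\alpha_S$.

The zero and limit cases are immediate. Assume both statements at $\alpha$. Each cycle of $\mathcal G^\circ$ is a concatenation of paths $\pi_{ab}$ along a cycle of $\mathcal G$. So the SCCs of $\mathcal G^\circ-\Theta^\alpha$ are the sets $\widehat C$ in (2), together with some singletons $\{(a,i)\}$ with $i>0$. Directly from the definitions,

$$D_{S^\circ}(\widehat C)=D_S(C)\times\{0\}.$$

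Both statements follow at $\alpha+1$.

The inequality on depths follows from (1). The final components for $S^\circ$ are the sets $\widehat C$ with $C$ final for $S$, and singletons $\{(a,i)\}$ with $i>0$. The latter lie in the range of $S^\circ$, so $S^\circ$ is stable on them by Lemma 3. Lemma 9 handles the former. ∎

### 5.2 A subcubic framework with no extension

Let $\mathcal Y$ have arguments $r^n_i$ and $d^n$, for $n,i\in\mathbb N$, and attacks

$$r^n_{i+1}\rightarrowtail r^n_i,\qquad r^n_0\rightarrowtail d^n\rightarrowtail d^n\rightarrowtail r^n_{4i},\qquad r^m_0\rightarrowtail r^n_{4m+2}\quad(m>n).$$

Each argument has at most two attackers. The SCCs are the sets $Y_n=\{d^n\}\cup\{r^n_i:i\in\mathbb N\}$. They simplify the components in the counterexample of [1, Section 5], and we connect them in the pattern of Yablo's paradox [17].

**Lemma 11.** $\mathcal Y^\circ$ has no *tfstg2* extension. After its odd arguments are deleted, it has exactly one.

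*Proof.* Suppose that $T$ is an extension. Say that $n$ is *hit* if $D_T(\widehat{Y_n})\neq\emptyset$. The attacks entering the SCC $\widehat{Y_n}$ are one for each $m>n$, going from an argument $(r^m_0,2j)$ to $(r^n_{4m+2},0)$.

If $n$ is not hit, then $\widehat{Y_n}$ is a final component. The set $\{r^n_{2i}:i\in\mathbb N\}$ is stable in $Y_n$, and every stable extension of $Y_n$ contains $r^n_0$, in order to attack $d^n$. By Lemma 9, $T\cap\widehat{Y_n}$ is stable and equals $R^\circ\cap\widehat{Y_n}$ for some $R$ containing $r^n_0$. The arguments $(r^n_0,i)$ outside $\widehat{Y_n}$ obey the local rule. Thus $(r^n_0,2j)\in T$ for all $j$.

If $n$ is hit, some $(r^n_{4m+2},0)$ is in $\Delta_T$. Starting there at position $0$, follow the paths $\pi_{ab}$ corresponding to $r^n_{4m+2}\rightarrowtail\cdots\rightarrowtail r^n_0$, and continue through $(r^n_0,1),(r^n_0,2),\dots$. The argument $(r^n_i,0)$ occurs at an even position iff $i$ is even. So each argument at an odd position has its predecessor as its only attacker. By Lemma 4(3), all arguments at even positions are in $\Delta_T$. Thus $(r^n_0,2j)\notin T$ for all $j$.

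Consequently, $n$ is hit iff some $m>n$ is not hit. Some $n$ is therefore not hit. Then every $m>n$ is hit, which contradicts the equivalence for $n+1$.

Once the odd arguments are deleted, every remaining attack comes from an unattacked argument. The local rule then determines a unique extension. ∎

### 5.3 Removing unintended extensions

**Lemma 12.** Let $\mathcal G$ be computably finitary with at most two attackers per argument, and let $Q\subseteq\mathit{cf}(\mathcal G)$ be a $\Pi^0_1$ class. Uniformly, there are a subcubic computably finitary AF $\mathcal F$ containing $\mathcal G^\circ$ and a computable embedding $\Psi$ such that

$$\mathit{tfstg2}(\mathcal F)=\Psi[\,Q\cap\mathit{tfstg2}(\mathcal G)\,].$$

No attack enters $\mathcal G^\circ$ from outside, and $\Psi(S)$ agrees with $S^\circ$ on $\mathcal G^\circ$.

*Proof.* Consider the condition that $T$ agrees on the odd arguments of $\mathcal G^\circ$ with $S^\circ$ for some $S\in Q$. It is a nontrivial $\Pi^0_1$ condition. So it is the conjunction of a computable sequence of finite clauses $\kappa_k$, whose literals have the form "$z\in T$" or "$z\notin T$" with $z$ odd. We may assume that no clause mentions an argument twice.

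Add the following to $\mathcal G^\circ$:

- for each odd $z$, a ray $z=z^0\rightarrowtail z^1\rightarrowtail z^2\rightarrowtail\cdots$;
- for each $k$, a ray $o^k_0\rightarrowtail o^k_1\rightarrowtail\cdots$ and a copy $\mathcal Y^\circ_k$ of $\mathcal Y^\circ$.

For $\kappa_k=\ell_0\vee\dots\vee\ell_{s-1}$, add these attacks:

- $z^{2k+2}\rightarrowtail o^k_{2j}$ if $\ell_j$ is "$z\in T$";
- $z^{2k+1}\rightarrowtail o^k_{2j}$ if $\ell_j$ is "$z\notin T$";
- for every $j$, an attack from $o^k_{2s+2j+1}$ to the $j$-th odd argument of $\mathcal Y^\circ_k$.

Each odd argument gains one attack. Each new ray argument takes part in at most one attack off its ray. So the resulting AF $\mathcal F$ is subcubic, and it is clearly computably finitary.

Apply Lemma 4(1), taking as blocks $\mathcal G^\circ$, the copies $\mathcal Y^\circ_k$, and the individual new ray arguments. The local rule determines an extension $T$ on the rays, computably from its restriction $T_0$ to $\mathcal G^\circ$. It gives $o^k_{2s+2j+1}\in T$ iff $T_0$ satisfies $\kappa_k$.

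If $\kappa_k$ fails, then $T$ does not attack $\mathcal Y_k^\circ$ from outside, and that block has no extension by Lemma 11. If $\kappa_k$ holds, exactly its odd arguments are attacked from outside, and it has one fixed computable extension. Hence the extensions of $\mathcal F$ correspond bijectively to the $T_0\in\mathit{tfstg2}(\mathcal G^\circ)$ that satisfy all clauses.

Such a $T_0$ agrees on the odd arguments with $S^\circ$ for some $S\in Q$. For $a\notin S$ it contains all odd $(a,i)$, and thus no even $(a,i)$. So $T_0\subseteq S^\circ$. As $T_0$ is naive and $S^\circ$ is conflict-free, $T_0=S^\circ$. By Lemma 10, the sets $S$ that arise are exactly those in $Q\cap\mathit{tfstg2}(\mathcal G)$.

For any $S\subseteq A_{\mathcal G}$, let $\Psi(S)$ consist of $S^\circ$, the ray arguments selected by the local rule, and the fixed set in each $\mathcal Y^\circ_k$. ∎

**Definition 13.** An AF $\mathcal F$ *represents* $P\subseteq2^{\mathbb N}$ if $\mathit{tfstg2}(\mathcal F)=\Phi[P]$ for some computable embedding $\Phi:2^{\mathbb N}\to2^{A_{\mathcal F}}$.

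**Theorem 14.** For $P\subseteq 2^{\mathbb N}$, the following are equivalent:

1. $P\in\mathbf H$;
2. $P$ is represented by a computably finitary AF;
3. $P$ is represented by a subcubic computably finitary AF.

In (3), $\mathcal F$ and $\Phi$ can be found effectively from a presentation $(*)$, together with arguments $x_n,\bar x_n$ such that

$$n\in X\iff x_n\in\Phi(X)\iff\bar x_n\notin\Phi(X).$$

For $X\in P$, the depth of $\Phi(X)$ is at least the rank of each well-founded $V^X_{k,n}$.

*Proof.* Trivially (3) implies (2). Proposition 5(2) and closure of $\mathbf H$ under computable preimages show that (2) implies (1).

Given (1), take $\mathcal G$ and $S_X$ from Corollary 8, and apply Lemma 12 to $Q=\{S_X:X\in2^{\mathbb N}\}$. Put $\Phi(X)=\Psi(S_X)$, and write $x_n,\bar x_n$ for $(x_n,0),(\bar x_n,0)$. Since no attack enters $\mathcal G^\circ$, the recursion on that part is the same in $\mathcal F$ as in $\mathcal G^\circ$. The bound on the depth follows from Lemma 10 and Corollary 8. ∎

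## 6 Consequences for these semantics

### 6.1 Complexity

The problems Exist and Uni ask whether an AF has some extension, or exactly one. The problems Cred and Skept ask whether a given argument lies in some extension, or in all. As in [2], the input is promised to be an index for an AF of the class considered.

| | Cred | Skept | Exist | Uni |
|---|---|---|---|---|
| stable [2] | $\Pi^0_1$ | $\Sigma^0_1$ | $\Pi^0_1$ | $\Pi^0_2$ |
| *cf1.5*, *stg1.5*, *tfcf2* | $\Sigma^1_1$ | $\Pi^1_1$ | – | – |
| *tfstg2* | $\Sigma^1_2$ | $\Pi^1_2$ | $\Sigma^1_2$ | $d\text{-}\Sigma^1_2$ |

**Table 1.** Completeness results on computably finitary AFs. Dashes mark problems not considered here. The last row also holds on subcubic computably finitary AFs and on all computable AFs.

**Theorem 15.** Consider *tfstg2* on subcubic computably finitary AFs, on computably finitary AFs, or on computable AFs. In each case Exist and Cred are $\Sigma^1_2$-complete, Skept is $\Pi^1_2$-complete, and Uni is $d\text{-}\Sigma^1_2$-complete. A single subcubic computably finitary AF witnesses the hardness of Cred and Skept.

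*Proof.* The upper bounds follow from Proposition 5(1). For Uni, note that having two distinct extensions is $\Sigma^1_2$.

Write a $\Sigma^1_2$ set as $A=\{e:P_e\neq\emptyset\}$, with $P_e$ uniformly $\Pi^1_1$. Representing $P_e$ reduces $A$ to Exist.

Next, represent the single $\Pi^1_1$ class $\{\{e\}\oplus X:e\in\mathbb N,\ X\in P_e\}$, where $\oplus$ denotes the effective join. Then $x_{2e}$ is credulously accepted iff $e\in A$, and $\bar x_{2e}$ is skeptically accepted iff $e\notin A$. Take $A$ to be $\Sigma^1_2$-complete.

For Uni, let $B=\{e:R_e\ne\emptyset\}$ be a second $\Sigma^1_2$ set, written in the same way. By (L2), we may assume that each $P_e$ and each $R_e$ has at most one member. The $\Pi^1_1$ class

$$0^\frown P_e\ \cup\ 10^\frown R_e\ \cup\ 11^\frown R_e$$

has exactly one member iff $e\in A\smallsetminus B$. ∎

**Remark 16.** Degree three is optimal. If each argument takes part in at most two attacks, every SCC is a singleton or a finite cycle. By Lemma 4(1), being a *tfstg2* extension is then a conjunction of clopen conditions, one for each SCC. Finitely many of them can be met by treating their SCCs in topological order, so an extension exists by compactness. If the AF is computably finitary, the halting problem computes its SCCs. The extensions then form a $\Pi^0_1$ class relative to the halting problem, and all four problems are arithmetical.

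The other three semantics of [1] stay a full level lower. The proof is in Appendix A.

**Theorem 17.** For *cf1.5*, *stg1.5* and *tfcf2* on computably finitary AFs, Cred is $\Sigma^1_1$-complete and Skept is $\Pi^1_1$-complete.

### 6.2 The length of the recursion

In [1], large component ordinals are compared with the transfinite construction of the grounded extension, which takes at most $\omega_1^{CK}$ steps on computable AFs [3, Theorem 35]. If we ask how deep one must go to verify some extension, the comparison is exact for *tfcf2* and fails for *tfstg2*.

**Theorem 18.**

1. A computable AF that has a *tfstg2* extension has one of depth less than $\delta^1_2$. For every $\alpha<\delta^1_2$, some subcubic computably finitary AF has exactly one *tfstg2* extension, and its depth is at least $\alpha$.
2. A computable AF that has a *tfcf2* extension has one of depth at most $\omega_1^{CK}$. Some computably finitary AF has exactly one *tfcf2* extension, and its depth is $\omega_1^{CK}$.

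*Proof.* By (L3), $\operatorname{dp}(\mathcal F,S)\leq\omega_1^S$ for computable $\mathcal F$. The upper bounds follow from Proposition 5(1), using (L2) in the first case and (L4) in the second.

For the lower bound in (1), assume that $\alpha$ is infinite, and let $R$ be a $\Delta^1_2$ set coding a strict well-ordering of $\mathbb N$ of type $\alpha$. The class $\{R\}$ is $\Sigma^1_2$. So by (L2) there is a set $Z$ such that $P=\{R\oplus Z\}$ is $\Pi^1_1$. Present $P$ in the form $(*)$ as follows:

- every $U^X_{k,n}$ is $\mathbb N^{<\mathbb N}$;
- $V^X_{0,n}$ is the tree given for $P$ by (L1);
- for $k>0$, $V^X_{k,n}$ is the tree of descending sequences of the relation coded by the even half of $X$.

At $X=R\oplus Z$ the last tree is well-founded of rank $\alpha$, so this does present $P$. Apply Theorem 14.

For (2), take a uniformly computable sequence of trees $W_e$ whose well-founded members have ranks cofinal in $\omega_1^{CK}$. In a disjoint union of switches, let $S$ agree with $I_{W_e}$ on the $e$-th switch. Its depth is $\omega_1^{CK}$, by Lemma 6 and (L3). Now add a self-attack to each argument outside the computable set $S$. This changes none of the sets $\Delta^\alpha_S$. The set $S$ remains stable and becomes the only naive extension, so it is the only *tfcf2* extension. ∎

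### 6.3 Counting and translating extensions

**Corollary 19.** There is a subcubic computably finitary AF that, provably in ZFC, has exactly $|\omega_1^L|$ *tfstg2* extensions. If ZFC is consistent, then so is each of the following: this number is $\aleph_0$; it is $2^{\aleph_0}$; it lies strictly between the two.

*Proof.* Represent the class in (L5). The three cases hold, respectively, after collapsing $\omega_1^L$ to $\omega$, in $L$, and after adding $\aleph_2$ Cohen reals to $L$. ∎

**Corollary 20.** There is a subcubic computably finitary $\mathcal F$ such that $\mathit{tfstg2}(\mathcal F)$ is not a Borel image of the set of stable, *cf1.5* or *tfcf2* extensions of any countable AF. Nor is it a Borel image of the set of *stg1.5* extensions of any countable finitary AF.

*Proof.* Represent a $\Pi^1_1$ class that is not analytic. The listed sets are analytic, by definition for the stable semantics and by the relativization of Proposition 5 for the others. Their Borel images are analytic too. ∎

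## 7 Discussion

On finite AFs, credulous acceptance is $\Sigma^p_2$-complete for both the stage and the *stg2* semantics [8], so the recursion adds no complexity. On computably finitary AFs, passing from one round to the transfinite recursion adds a full level of the analytical hierarchy. The finitary assumption makes range maximality arithmetical, but reachability can still test whether a tree is well-founded.

The difference between *tfcf2* and *tfstg2* is visible in Proposition 5. To certify a naive extension of a final component, one only has to show that certain arguments belong to the component, which is $\Sigma^1_1$. For a stage extension, one must also show that certain competing arguments do not belong to it, which is $\Pi^1_1$. Theorem 14 shows that both requirements can be used to their full strength.

Two questions remain. Does Theorem 14 hold for planar AFs? And exactly which ordinals below $\delta^1_2$ occur as the least depth of a *tfstg2* extension of a computable AF?

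## A Details of Section 6

*Proof of Theorem 17.* The upper bounds follow from Proposition 5.

A $\Sigma^1_1$ statement can be put effectively in the form $\exists X\,\forall n\,\exists i\ \varphi_{n,i}(X)$. Here the $\varphi_{n,i}$ form a computable family of finite, possibly contradictory, conjunctions of literals "$j\in X$" and "$j\notin X$". Build a computably finitary AF with these arguments and attacks:

- $x_j\rightarrowtail\bar x_j\rightarrowtail x_j$;
- $\bar x_j\rightarrowtail b_{n,i}$ if "$j\in X$" occurs in $\varphi_{n,i}$, and $x_j\rightarrowtail b_{n,i}$ if "$j\notin X$" does;
- $a_n\rightarrowtail b_{n,i}\rightarrowtail c_{n,i}\rightarrowtail c_{n,i}$, $\quad c_{n,i+1}\rightarrowtail c_{n,i}$, $\quad c_{n,0}\rightarrowtail a_n$;
- $a_n\rightarrowtail g_{2n}$, $\quad g_{j+1}\rightarrowtail g_j$, $\quad g_0\rightarrowtail g$.

Under each of the three semantics, an extension $S$ can be checked one SCC at a time, by Definition 2 or Lemma 4(1). It picks one argument from each pair $x_j,\bar x_j$, and so defines a set $X=\{j:x_j\in S\}$. Let $K_n$ be the SCC consisting of $a_n$ and all $b_{n,i}$ and $c_{n,i}$. The arguments $b_{n,i}$ outside $D_S(K_n)$ form the set

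$$B_n=\{b_{n,i}:\varphi_{n,i}(X)\}.$$

We claim that the permitted values of $S\cap K_n$ are $\{a_n\}$ and, if it is nonempty, $B_n$. These are exactly the naive extensions of $K_n\smallsetminus D_S(K_n)$, which settles *cf1.5*. When there are two, their ranges are incomparable, which settles *stg1.5*. For *tfcf2*, the SCC of $a_n$ in $K_n\smallsetminus D_S(K_n)$ contains $B_n$, so it is a final component for either choice. Either choice is naive on it, and all other remaining arguments of $K_n$ attack themselves. This proves the claim.

The arguments $g_j$ and $g$ obey the local rule. If $g_0\in S$, then every $g_{2n}$ is in $S$. So no $a_n$ is in $S$, and every $B_n$ is nonempty. Conversely, if some $X$ makes every $B_n$ nonempty, then its choices from the pairs, the sets $B_n$, and the arguments $g_{2n}$ form an extension.

Hence $g_0$ is credulously accepted iff the $\Sigma^1_1$ statement holds, and $g$ is skeptically accepted iff it fails. ∎
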